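\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]

\title{Replica Symmetry Forces Homogeneous Belief Propagation on Random Regular Factor Graph Ensembles with a Positive Symmetric Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FB}{F_{\mathrm{Bethe}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sw}{\operatorname{Sw}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\maketitle

\begin{abstract}
Mori observed that the quenched and annealed free energies of a regular factor graph ensemble coincide if the former equals the largest replica symmetric value.
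We ask what follows from replica symmetry of the Gibbs distribution itself, and whether its marginals can then vary from node to node.
We answer this for all degrees at least two, every finite alphabet, and every strictly positive, permutation invariant factor shared by all factor nodes.
Three properties are shown to be equivalent: the covariance matrix has a bounded number of macroscopic eigenvalues; the type of a typical assignment approaches the set of homogeneous fixed points of belief propagation; the free energy is asymptotically the annealed free energy of that type.
In particular, if there are boundedly many pure states, they are homogeneous.
When the homogeneous fixed point is unique, replica symmetry is equivalent to equality of the quenched and annealed free energies.
An example shows that this last equivalence can fail without uniqueness.
\end{abstract}

\section{Introduction}
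A random regular factor graph with one permutation invariant factor looks the same from almost every variable node.
It is therefore natural to describe it by a \textit{homogeneous} fixed point of belief propagation (BP), in which all edges carry the same messages.
Building on Vontobel's work~\cite{vontobel}, Mori~\cite{mori} expressed the annealed free energy as a maximum over these fixed points.
The replica symmetric (RS) ansatz allows more: messages may vary from edge to edge, with a law that solves the density evolution (DE) equation.
Mori defined the RS solution as the largest value over such laws.
He deduced from Jensen's inequality that if this value equals the quenched free energy, then so does the annealed free energy~\cite[Theorem~8]{mori}.

We ask what happens when replica symmetry is assumed for the Gibbs distribution, in the sense of~\cite{kmrsz}, rather than for a formula.
Can there be one pure state, or finitely many, whose marginals vary from node to node?
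Since almost all neighborhoods are alike, such variation would have to come from long cycles.
And must the free energy still be an annealed one?
Physical treatments of these ensembles pass from the homogeneous solution to replica symmetry breaking~\cite{rivoire}, but we know of no proof that nothing lies in between.

The closest general results are due to Coja-Oghlan and Perkins.
They proved that replica symmetry makes the true messages an approximate BP fixed point, and that the Bethe free energy is then correct if it converges~\cite{cp18}.
For regular ensembles, their hypothesis concerns percolated versions of the graph.
They also decomposed the Gibbs distribution into a slowly growing number of Bethe states~\cite{cp19}.
Neither result says whether the messages are homogeneous, or when boundedly many states suffice.
For Poisson ensembles with symmetry and convexity assumptions, replica symmetry is known below the point where the quenched and annealed free energies separate~\cite{charting}.
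For the Ising antiferromagnet on regular graphs, that point was found in~\cite{colms}.
For the Sherrington--Kirkpatrick model, Pastur and Shcherbina derived the RS formula from self-averaging of the order parameter~\cite{ps}.

Our main result characterizes replica symmetry on regular ensembles with a strictly positive, permutation invariant factor.
It needs no convexity, no symmetry of the alphabet and no perturbation of the model.
If the covariance matrix has boundedly many macroscopic eigenvalues, then the pure states are homogeneous, and the free energy is the annealed free energy of the dominant variable type.
The converse also holds.

The proof compares two estimates of how fast sparse observations become informative on the infinite tree.
A first moment bound for many replicas shows that this is slow in a pure state described by DE.
An Efron--Stein argument shows that it is exponentially fast for every nondegenerate solution of DE.
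We borrow exchangeable arrays from~\cite{panchenko}, \cite{cp19}, the idea of stochastic stability from~\cite{ac}, and entropy inequalities and their monotonicity in the depth from~\cite{bowen}, \cite{bs}.
The second estimate is related to endogeny~\cite{ab} and robust reconstruction~\cite{jm}.

\section{Factor graph, annealed free energy and replica symmetry}\label{sec:pre}
Throughout the paper, $\X$ is an alphabet of size $q\ge2$, the degrees satisfy $l,r\ge2$, and $f:\X^r\to(0,\infty)$ is invariant under permutation of its arguments.
The number $N$ tends to infinity along an arbitrary sequence with $r\mid lN$.
There are $N$ variable nodes with $l$ numbered sockets each, and $lN/r$ factor nodes with $r$ numbered sockets each.
The graph $G$ is a uniformly random matching between the two sets of sockets.
Its Gibbs distribution is
\begin{equation*}
p_G(x)=\frac1{Z(G)}\prod_a f(x_{\partial a}),\qquad x\in\X^N .
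\end{equation*}
A magnetic field $h>0$ is included by multiplying $f$ by $\prod_i h(x_i)^{1/l}$.
We write $|\cdot|$ for the Euclidean norm of a vector.

The \textit{variable type} $\nu_x$ and the \textit{factor type} $\mu_x$ are the empirical distributions of the $x_i$ and of the $x_{\partial a}$.
They are consistent, meaning that the $r$ marginals of $\mu_x$ have average $\nu_x$.
Let $Z(\nu,\mu)$ be the contribution of one type to $Z$, and put
\begin{equation*}
-\FB(\nu,\mu):=\frac lr H(\mu)-(l-1)H(\nu)+\frac lr\sum\mu\log f .
\end{equation*}
By~\cite[Section~III]{mori} and Stirling's formula,
\begin{equation}\label{eq:first}
\log\E[Z(\nu,\mu)]=-N\FB(\nu,\mu)+O(\log N)
\end{equation}
uniformly over feasible types.
The annealed free energy of a fixed variable type is
\begin{equation}\label{eq:A}
A(\nu):=\max_{\mu\text{ consistent with }\nu}\{-\FB(\nu,\mu)\}.
\end{equation}

Let $d:=(l-1)(r-1)$.
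One round of BP maps $d$ factor-to-variable messages $\mathbf y=(y_{ij})$ to the normalization $F(\mathbf y)$ of
\begin{equation*}
\tilde F(\mathbf y)(c):=\sum_{c_2,\dots,c_r}f(c,c_2,\dots,c_r)\prod_{i=2}^r\prod_{j=1}^{l-1}y_{ij}(c_i).
\end{equation*}
A law $\hat\Phi$ on messages \textit{solves DE} if $F$ maps $d$ independent samples of $\hat\Phi$ to a sample of $\hat\Phi$.
A \textit{homogeneous fixed point} is a solution of $\hat m=F(\hat m,\dots,\hat m)$.
Its type is $\nu\propto\hat m^l$ together with
\begin{equation}\label{eq:prod}
\mu(c_1,\dots,c_r)\propto f(c_1,\dots,c_r)\prod_{i=1}^r m(c_i),
\end{equation}
where $m\propto\hat m^{l-1}$.
Let $\mathcal S$ be the compact set of these types.
Then~\cite[Theorem~2]{mori}
\begin{equation}\label{eq:ann}
\lim_{N\to\infty}\frac1N\log\E[Z]=\max_\nu A(\nu)=\max_{(\nu,\mu)\in\mathcal S}A(\nu).
\end{equation}

Let $\Cov_G$ be the covariance matrix under $p_G$ of the $qN$ indicators $1\{x_i=c\}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.
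Its trace is at most $N$, so $\lambda_1^2\le\|\Cov_G\|_{\mathrm F}^2\le N\lambda_1$.
Hence $\lambda_1/N\to0$ in probability exactly when two randomly chosen variables are asymptotically independent.
This is the usual definition of \textit{replica symmetry}~\cite{kmrsz}, \cite{cp18}.

More generally, suppose that up to vanishing mass $p_G$ is a mixture of $k$ distributions with vanishing average pair correlations.
Then $\lambda_{k+1}/N\to0$, by the law of total covariance.
Counting macroscopic eigenvalues was proposed as a test for many pure states in~\cite{scm}.

\section{Replica symmetry of random regular factor graph ensembles}
Let $x,x'$ be independent samples from $p_G$, and let $\nu_{x,x'}$ be the empirical distribution of the pairs $(x_i,x'_i)$.
Let $G'$ be obtained from $G$ by a \textit{switching}: two independent uniform edges exchange their variable sockets.

\begin{theorem}\label{thm:main}
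Let $f$ be strictly positive and permutation invariant.
The following are equivalent, where all limits are in probability.
\begin{enumerate}
\item[(i)] $\lambda_k/N\to0$ for some fixed $k$.
\item[(ii)] $\nu_{x,x'}-\nu_x\otimes\nu_{x'}\to0$.
\item[(iii)] The distance from $(\nu_x,\mu_x)$ to $\mathcal S$ tends to $0$.
\item[(iv)] $Z(G')/Z(G)\to1$.
\item[(v)] $\frac1N\log Z(G)-A(\nu_x)\to0$.
\end{enumerate}
When they hold, (i) holds with $k=q$, and the marginals $p_{G,i}$ of $p_G$ satisfy $N^{-2}\sum_{i,j}|p_{G,i}-p_{G,j}|^2\to0$.
\end{theorem}

Thus the number of macroscopic eigenvalues is either at most $q-1$ or unbounded.

\begin{corollary}\label{cor:main}
Under the same assumptions on $f$, if
\begin{equation}\label{eq:qa}
\frac1N\E[\log Z]-\frac1N\log\E[Z]\to0,
\end{equation}
then (i)--(v) hold.
If the homogeneous fixed point is unique, then (i), replica symmetry and~\eqref{eq:qa} are equivalent.
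\end{corollary}

The difficult part is to deduce the other conditions from (i).
The next three sections give the steps, and Appendix~\ref{apdx:main} assembles them.

\section{Pure states and switching}
Let $T$ be the infinite tree whose variable nodes have degree $l$ and whose factor nodes have degree $r$.
Fix a root edge $(o,a_o)$, and let $\Omega$ be the space of assignments on $T$.
Automorphisms of $T$ are required to preserve the two kinds of nodes.

A random covering $\phi:T\to G$ sends the root edge to a uniform edge, and is extended outward by uniform bijections between the remaining edges at each node.
Take independent coverings $\phi_1,\phi_2,\dots$.
Let $P_N$ be the conditional law of $(x\circ\phi_j)_{j\ge1}$ given $G$ and the coverings.
It is a random probability measure on the compact space $\Omega^{\mathbb N}$, whose coordinates we call \textit{columns}.
A \textit{limit} $P$ is a limit in distribution of $P_N$ along a subsequence.

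Independent samples from $P$ are the rows of a separately exchangeable array.
By the Aldous--Hoover theorem~\cite[Chapter~7]{kallenberg}, such an array has the law of a measurable function of independent uniform variables on $[0,1]$: one global, one per row, one per column and one per entry.
We may therefore write
\begin{equation}\label{eq:AH}
P=\int_0^1\Gamma^\alpha\,\dd\alpha,\quad
\Gamma^\alpha=\bigotimes_{j\ge1}\gamma_j^\alpha,\quad
\gamma_j^\alpha=\gamma(\omega,\alpha,\eta_j).
\end{equation}
Here $\omega,\eta_1,\eta_2,\dots$ are independent and uniform, and $\gamma(\cdot)$ takes values in the probability measures on $\Omega$.
The $\Gamma^\alpha$ are the \textit{pure states}.
Let $\pi^\alpha$ be the law of $\gamma(\omega,\alpha,\eta)$ for uniform $\eta$.
It describes one pure state as seen from a random edge.

Consider messages $m_{v\to a},m_{a\to v}$ that satisfy the BP equations on every edge of $T$.
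Their \textit{Bethe measure} is the following Markov chain on $T$.
The variable $x_v$ has law proportional to $\prod_{a\in\partial v}m_{a\to v}$.
Given $x_v$, the $l$ components of $T-v$ are independent, and $x_{\partial a\setminus v}$ has law proportional to $f(x_{\partial a})\prod_{u\in\partial a\setminus v}m_{u\to a}(x_u)$.
The measure determines its messages.
For two Bethe measures with messages $m_j=m_{o\to a_o}$ and $\hat m_j=m_{a_o\to o}$, $j=1,2$, put
\begin{equation*}
R(\gamma_1,\gamma_2):=\frac{\langle m_1,\hat m_2\rangle\langle m_2,\hat m_1\rangle}{\langle m_1,\hat m_1\rangle\langle m_2,\hat m_2\rangle}.
\end{equation*}

\begin{lemma}\label{lem:bethe}
In every limit, for almost every $(\omega,\alpha)$, the law $\pi^\alpha$ is invariant under automorphisms and is concentrated on Bethe measures.
Along the subsequence, $Z(G')/Z(G)$ converges in distribution to $\int R(\gamma_1^\alpha,\gamma_2^\alpha)\,\dd\alpha$.
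\end{lemma}
This is a limiting form of the decomposition in~\cite{cp19}. See Appendix~\ref{apdx:bethe} for a proof.

A switching multiplies the unnormalized weight of the state $\alpha$ by $R(\gamma_1^\alpha,\gamma_2^\alpha)$.
Call a limit \textit{rigid} if, almost surely, this function of $\alpha$ is constant almost everywhere.

\begin{lemma}\label{lem:rigid}
If (i) or (iv) holds, then every limit is rigid.
\end{lemma}
See Appendix~\ref{apdx:rigid}.

The \textit{branch} of a directed edge is the component containing its tail after the edge is deleted.
Its \textit{environment} consists of the message on the edge and all messages in the branch that point toward it.
An invariant law on Bethe measures has \textit{independent branches} if factor-to-variable edges with disjoint branches have independent environments.
The law $\hat\Phi$ of $m_{a\to v}$ then solves DE.

\begin{lemma}\label{lem:indep}
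In a rigid limit, $\pi^\alpha$ has independent branches for almost every $(\omega,\alpha)$.
\end{lemma}
See Appendix~\ref{apdx:indep}.

\section{Nondegenerate solutions of density evolution}\label{sec:de}
Let $\pi$ be an invariant law on Bethe measures, and draw $\gamma$ from $\pi$.
Draw $x_o$ from $Y:=m_{a_o\to o}$, and continue into the branch of $a_o\to o$ with the transitions of $\gamma$.
Independently for each $v$, let $z_v=x_v$ with probability $\epsilon$, and $z_v=*$ otherwise.
\textit{Layer} $t$ consists of the variable nodes of the branch at distance $2t$ from $o$.
Let $Y^t$ be the conditional law of $x_o$ given the environment and $z$ on layers $1,\dots,t$.
The effect of these observations is measured by
\begin{equation*}
s_t(\epsilon):=\E|Y^t-Y|^2 .
\end{equation*}

\begin{lemma}\label{lem:slow}
There is a constant $C=C(f,l,r)$ with the following property.
In every limit, for almost every $(\omega,\alpha)$ such that $\pi^\alpha$ has independent branches,
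\begin{equation*}
s_t(\epsilon)\le C\sqrt{t\epsilon\log(1/\epsilon)}
\end{equation*}
for all $t\ge1$ and $0<\epsilon\le1/2$.
\end{lemma}
See Appendix~\ref{apdx:slow}.

\begin{lemma}\label{lem:fast}
Let $\pi$ have independent branches, and suppose that $\hat\Phi$ is not a point mass.
There are $\tau_0,C'>0$ such that, for every small $\epsilon>0$, we have $s_t(\epsilon)\ge\tau_0$ for some $t\le C'\log(1/\epsilon)$.
\end{lemma}
See Appendix~\ref{apdx:fast}.

The two estimates contradict each other as $\epsilon\to0$.
Together with Lemmas~\ref{lem:rigid} and~\ref{lem:indep}, they prove the following.

\begin{theorem}\label{thm:hom}
Assume (i) or (iv).
In every limit, for almost every $(\omega,\alpha)$, the law $\pi^\alpha$ is a point mass at the Bethe measure of a homogeneous fixed point.
\end{theorem}

\section{Free energy of the dominant type}
Two lemmas connect switching with the free energy.

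\begin{lemma}\label{lem:toswitch}
Each of (iii) and (v) implies (iv).
\end{lemma}

\begin{lemma}\label{lem:energy}
Conditions (iii) and (iv) together imply (v).
\end{lemma}

Both are proved in Appendix~\ref{apdx:energy}.
The first uses that $Z(G')/Z(G)$ has mean close to one when $\mu_x$ has the form~\eqref{eq:prod}, while its logarithm always has mean zero.
The second uses the modified logarithmic Sobolev inequality for random transpositions.

\section{Applications}
Consider the Potts antiferromagnet.
Here $r=2$ and $f(c,c')=1-b\,1\{c=c'\}$, where $b=1-\mathrm e^{-\beta}$ and $0\le\beta<\infty$.
With any magnetic field $h>0$, the homogeneous BP equation reads
\begin{equation*}
\frac{m(c)}{(1-b\,m(c))^{l-1}}\propto h(c).
\end{equation*}
The left side is strictly increasing in $m(c)$, so there is only one normalized solution.
By Corollary~\ref{cor:main}, replica symmetry is equivalent to~\eqref{eq:qa} for every $q,l,\beta$ and $h$, including critical values.

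If the difference in~\eqref{eq:qa} stays away from zero, we can apply the corollary to every subsequence and obtain
\begin{equation}\label{eq:many}
\liminf_{N\to\infty}\E[\lambda_k]/N>0\quad\text{for every }k.
\end{equation}
For $q=2$, $l\ge3$ and no field, the difference has a nonzero limit whenever $\beta>\log\frac{\sqrt{l-1}+1}{\sqrt{l-1}-1}$~\cite{colms}.
So~\eqref{eq:many} holds in this whole range, and no bounded number of pure states describes the model there.

In general, the type in (v) need not maximize $A$.

\begin{theorem}\label{thm:example}
Let $r=2$, $l\ge3$ and $\X=\{-1,0,1\}$.
Let $f(0,0)=1$ and $f(1,-1)=f(-1,1)=2$, and let $f=\delta$ elsewhere.
For small fixed $\delta>0$, the model is replica symmetric, but
\begin{equation*}
\limsup_{N\to\infty}\frac1N\E[\log Z]<\log2\le\lim_{N\to\infty}\frac1N\log\E[Z].
\end{equation*}
\end{theorem}
See Appendix~\ref{apdx:example}.
Hence the hypothesis of~\cite[Theorem~8]{mori} cannot simply be replaced by replica symmetry of $p_G$.
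The conclusion that survives is~(v).

\section{Conclusion}
For regular ensembles with a strictly positive, permutation invariant factor, boundedly many pure states are necessarily homogeneous.
A nondegenerate solution of DE therefore never describes a replica symmetric Gibbs distribution.
The covariance matrix has boundedly many macroscopic eigenvalues exactly when the free energy is the annealed free energy of the dominant type.
Hard constraints, random factors and irregular ensembles are not covered.

\appendices

\section{Proof of Lemma~\ref{lem:bethe}}\label{apdx:bethe}
\subsection{Invariance properties}
With high probability, balls of fixed radius around a fixed number of uniform edges are disjoint trees.
Hence $P$ almost surely has the \textit{Gibbs property}: given all other variables in all columns, a variable $x_v$ has law proportional to $\prod_{a\in\partial v}f(x_{\partial a})$.
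Indeed, this is a countable family of linear identities between cylinder probabilities, and each holds for $P_N$ with high probability.
The law of $P$ is also invariant under an automorphism of $T$ applied to one column, because the law of $\phi_j$ is.

Write a column as $X_j=(X_j^-,X_j^+)$, where $X_j^-$ lies on the side of the root edge containing $o$.
Let $\psi(X_j^-,X_j^+)$ be the value of the factor at $a_o$, and put
\begin{equation*}
\rho_1:=\frac{\psi(X_2^-,X_1^+)\,\psi(X_1^-,X_2^+)}{\psi(X_1^-,X_1^+)\,\psi(X_2^-,X_2^+)}.
\end{equation*}
Let $\Sw_1P$ be the image of $\rho_1P/P(\rho_1)$ under the exchange of $X_1^-$ and $X_2^-$.
Define $\rho_j$ and $\Sw_j$ in the same way for columns $2j-1$ and $2j$.

Switching the root edges of $\phi_1,\phi_2$ preserves the uniform law of a graph with marked factor sockets.
When the balls are disjoint trees, it exchanges their minus halves and multiplies the weight of an assignment by $\rho_1$.
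Since $\Sw_1$ is continuous, it follows that
\begin{equation}\label{eq:sw}
\Sw_jP\text{ has the same law as }P.
\end{equation}
It also follows that $Z(G')/Z(G)\to P(\rho_1)$ in distribution.

\subsection{Pure states are determined by $P$}
Let $\mathcal T$ be the tail $\sigma$-field of the columns.
Draw $\alpha$ uniformly and then $X$ from $\Gamma^\alpha$.
Given $(\omega,\alpha)$, the pairs $(\eta_j,X_j)$ are i.i.d.
Their empirical distribution converges to their common law, which determines $\gamma(\omega,\alpha,\cdot)$ almost everywhere.
So, for almost every fixed $(\omega,(\eta_j))$, the measure $\Gamma^\alpha$ is almost surely a $\mathcal T$-measurable function of $X$.
Also, $\mathcal T$ is trivial under $\Gamma^\alpha$ by the zero--one law.
Therefore $\Gamma^\alpha=P(\,\cdot\mid\mathcal T)(X)$.

In particular, the law $W$ of $\Gamma^\alpha$ under $\dd\alpha$ is a measurable function of $P$, and $\Gamma^\alpha$ inherits the Gibbs property.
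The exchange of half-columns fixes all tail events.
Thus the decomposition of $\Sw_1P$ over $\mathcal T$ is
\begin{equation}\label{eq:reweight}
\Sw_1P=\int\frac{\Gamma^\alpha(\rho_1)}{P(\rho_1)}\,\Sw_1\Gamma^\alpha\,\dd\alpha .
\end{equation}
Similarly, the law of $\Gamma^\alpha$ is invariant under an automorphism applied to column~1.
This operation does not change $\pi^\alpha$, which is the limiting empirical distribution of the $\gamma_j^\alpha$.
Given $\pi^\alpha$, the measure $\gamma_1^\alpha$ has law $\pi^\alpha$.
So $\pi^\alpha$ is almost surely invariant under a countable dense set of automorphisms, and by continuity under all of them.

\subsection{Messages}
By~\eqref{eq:sw} and~\eqref{eq:reweight}, $\Sw_1\Gamma^\alpha$ is almost surely a product over columns.
It remains a product after we divide by the root factors of columns 1 and 2.
These two columns then have the law of $((X_2^-,X_1^+),(X_1^-,X_2^+))$, where the $X_j$ are independent with laws proportional to $\gamma_j^\alpha/\psi$.
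Hence $X_1^-$ and $X_1^+$ are independent.
In other words, $\pi^\alpha$-almost every $\gamma$ satisfies
\begin{equation}\label{eq:split}
\gamma\propto\psi\cdot(\gamma^-\otimes\gamma^+)
\end{equation}
for probability measures $\gamma^\pm$ on the two halves.
By invariance, the same holds at every edge.

Consequently, under the normalization of $\gamma/f(x_{\partial a})$, the $r$ components of $T-a$ are independent.
Let $m_{v\to a}$ be the law of $x_v$ under this measure; it is positive by the Gibbs property.
Define $m_{a\to v}$ by the BP equation at $a$.
The marginal $\gamma_v$ of $x_v$ is then proportional to $m_{v\to a}m_{a\to v}$.

Given $x_v$, the components of $T-v$ are independent and have the transitions of a Bethe measure.
So, given the other variables of its $l$ factors, $x_v$ has law proportional to
\begin{equation*}
\gamma_v(x_v)\prod_{a\in\partial v}\frac{f(x_{\partial a})}{m_{a\to v}(x_v)} .
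\end{equation*}
The Gibbs property gives $\gamma_v\propto\prod_a m_{a\to v}$, and the BP equation at $v$ follows.
Finally, \eqref{eq:split} gives $\Gamma^\alpha(\rho_1)=R(\gamma_1^\alpha,\gamma_2^\alpha)$.
This proves the lemma.
Since $f>0$, all messages have entries bounded below by a positive constant.

\subsection{Local statistics}\label{apdx:local}
We record two facts for later use.
Let $x^1,\dots,x^K$ be independent samples from $p_G$.
Let $\Lambda_N$ be the law of $(x^i\circ\phi)_{i\le K}$ when only $\phi$ is random.
The columns of these $K$ rows are conditionally i.i.d.\ with law $\Lambda_N$, so their joint law gives the moments of $\Lambda_N$.
Hence, along the subsequence,
\begin{equation}\label{eq:local}
\Lambda_N\to\int_0^1\bigotimes_{i=1}^K\gamma(\omega,\alpha_i,\eta)\,\dd\eta
\end{equation}
in distribution, with independent uniform $\alpha_i$.

Next, read the values on a ball around a node or an edge in \textit{socket order}: move outward, and order the children of each node by the socket numbers at that node.
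The empirical distribution of these readings differs from the corresponding marginal of $\Lambda_N$ by $o(1)$ in probability.
To see this, renumber the sockets of all nodes by independent uniform permutations.
This preserves the law of $(G,x^1,\dots,x^K)$, as $f$ is symmetric.
Each ball that is a tree is now read in uniform order, and disjoint balls are read independently.
Chebyshev's inequality gives the claim.
The same argument applies when the values are also erased independently.

\section{Proof of Lemma~\ref{lem:rigid}}\label{apdx:rigid}
Write $R_j(\alpha):=R(\gamma^\alpha_{2j-1},\gamma^\alpha_{2j})$.
These functions lie between two positive constants.

\subsection{Condition (iv)}
We have $P(\rho_j)=1$ almost surely.
By~\eqref{eq:sw}, also $(\Sw_1P)(\rho_2)=1$, so $P(\rho_1\rho_2)=1$.
Given $\omega$, the functions $R_1,R_2$ are therefore i.i.d.\ elements of $L^2[0,1]$ with integral one and inner product one.
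By continuity, every element in the support of their law has integral one and norm one.
It is then the constant function $1$.

\subsection{Condition (i)}
Write $\Cov_G$ as a matrix of rank less than $k$ plus a remainder whose squared Frobenius norm is at most $N\lambda_k=o(N^2)$.
An entry of the remainder at two independent uniform nodes tends to zero in probability.
Choose one indicator $1\{x_v=c\}$ in each of $2k$ different columns.
It follows that, under $P$, the matrix of covariances between the first $k$ and the last $k$ has determinant zero almost surely.

Fix $\omega$.
Let $u_{v,c}(\eta)\in L^2[0,1]$ be the function $\alpha\mapsto\gamma(\omega,\alpha,\eta)(x_v=c)$ minus its mean.
The covariances above are inner products of such functions at independent values of $\eta$.
Let $U$ be the union, over $(v,c)$, of the supports of the laws of $u_{v,c}(\eta)$.
By continuity, $\det(\langle u_i,u'_j\rangle)_{i,j\le k}=0$ for all $u_i,u_j'\in U$.
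Taking $u_j'=u_j$ shows that $U$ spans a space of dimension less than $k$.

Almost surely, the countably many functions $\alpha\mapsto\gamma_j^\alpha(x_v=c)$ thus form a bounded subset of a finite-dimensional subspace of $L^\infty[0,1]$.
Take a finite net of this subset and quantize its members.
We get a finite partition of $[0,1]$, up to a null set, on whose cells all these functions have arbitrarily small oscillation.

The $r$ messages entering $a_o$ are a uniformly continuous function of the $r$ marginals on $\partial a_o$.
Indeed, the map from messages to marginals is continuous on a compact set.
It is injective because two laws of the form $f\prod_i m_i$ with equal marginals satisfy $\sum(\mu-\mu')\log(\mu/\mu')=0$.
So for every $\delta>0$ there is a finite partition on whose cells every $\log R_j$ oscillates by at most $\delta$.

Put $L_K:=\sum_{j\le K}\log R_j$.
Suprema and infima over $\alpha$ below are essential ones.
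If $w$ is the smallest positive measure of a cell, then
\begin{equation*}
0\le\sup L_K-\log\int\mathrm e^{L_K}\dd\alpha\le K\delta+\log(1/w).
\end{equation*}
The partition does not depend on $K$.
By bounded convergence, the expectation of the middle expression is $o(K)$.

Apply $\Sw_1,\dots,\Sw_K$.
By~\eqref{eq:reweight}, this reweights the states by the positive function $\mathrm e^{L_K}$ and changes the sign of $L_K$ in each state.
It therefore sends $\log\int\mathrm e^{L_K}\dd\alpha$ to its negative, and $\sup L_K$ to $-\inf L_K$.
By~\eqref{eq:sw},
\begin{equation*}
\E\log\int\mathrm e^{L_K}\dd\alpha=0,\qquad
\E\sup L_K=-\E\inf L_K .
\end{equation*}
Hence $\E\sup L_K$ and $\E\inf L_K$ are both $o(K)$.
The number $K\,\E\int\log R_1\,\dd\alpha$ lies between them, so
\begin{equation*}
\E\int\log R_1\,\dd\alpha=0=\E\log\int R_1\,\dd\alpha .
\end{equation*}
Equality in Jensen's inequality shows that $R_1$ is constant in $\alpha$.

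\section{Proof of Lemma~\ref{lem:indep}}\label{apdx:indep}
In a rigid limit, the weights in~\eqref{eq:reweight} equal one.
By~\eqref{eq:sw}, the measures $\Sw_1\Gamma^\alpha$ and $\Gamma^\alpha$ then have the same law when $\alpha$ is uniform.
The operation exchanges $\gamma_1^-$ and $\gamma_2^-$ in~\eqref{eq:split} and does not change $\pi^\alpha$.
Conditioning on $\pi^\alpha$, we find that $\gamma^-$ and $\gamma^+$ are independent under $\pi^\alpha$.

Consider a factor node other than $a_o$.
Its transition away from the root edge is the same under $\gamma$ as under the half $\gamma^\pm$ containing it.
This transition determines the messages entering the node from its children.
By the BP equations, the environments of the two orientations of the root edge are thus functions of $\gamma^-$ and $\gamma^+$, respectively.
They are independent, and by invariance this holds at every edge.

Now take finitely many directed edges with disjoint branches.
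The environment of the reversal of any one contains the environments of all the others.
So each environment is independent of the collection of the others, which is mutual independence.

\section{Proof of Lemma~\ref{lem:slow}}\label{apdx:slow}
\subsection{An entropy inequality in one pure state}
Let $U_t(v)$ be the set of variable nodes within distance $2t$ of a variable node $v$, and put $U_t(a):=\bigcup_{v\in\partial a}U_t(v)$.

Label the edges of $G$ by a fixed finite set.
Let $\xi_V,\xi_F,\xi_E$ be the empirical distributions of the $l$-tuples at variable nodes, the $r$-tuples at factor nodes, and single labels.
The expected number of labelings with given consistent distributions is
\begin{equation*}
\binom{N}{N\xi_V}\binom{lN/r}{(lN/r)\xi_F}\binom{lN}{lN\xi_E}^{-1}.
\end{equation*}
There are polynomially many such triples.
So with high probability every labeling satisfies
\begin{equation}\label{eq:typical}
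H(\xi_V)+\frac lrH(\xi_F)-lH(\xi_E)\ge-o(1).
\end{equation}

Take $K$ samples from $p_G$, and erase each of their values independently with probability $1-\epsilon$.
Label the edge $(v,a)$ by the resulting values on $U_t(v)$ in the universal cover, read in socket order from this edge.
The tuple at $v$ is a function of the reading of $U_t(v)$ from $v$.
The tuple at $a$ is a function of the reading of $U_t(a)$ from $a$.
By Appendix~\ref{apdx:local} and~\eqref{eq:typical}, the erased version of the limit in~\eqref{eq:local} almost surely satisfies
\begin{equation}\label{eq:K}
\frac lrH\bigl(z^{1},\dots,z^K\text{ on }U_t(a)\bigr)\ge(l-1)H\bigl(z^{1},\dots,z^K\text{ on }U_t(v)\bigr).
\end{equation}

Fix $\omega$.
The maps $\gamma(\omega,\alpha_i,\cdot)$ are i.i.d.\ elements of a separable metric space, with the topology of convergence in measure.
Both sides of~\eqref{eq:K} are continuous in these $K$ maps.
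So~\eqref{eq:K} holds whenever all of them lie in the support of their law.
In particular, it holds with $\alpha_1=\dots=\alpha_K=\alpha$, for almost every $\alpha$.

In that case the $z^i$ are i.i.d.\ given $\gamma\sim\pi^\alpha$.
Their joint entropy on a finite set $U$ is $KH(z_U\mid\gamma)+O(\log K)$, because their empirical distribution is a sufficient statistic for $\gamma$.
Put
\begin{equation*}
h_t:=H(z_{U_t(v)}\mid\gamma),\qquad \hat h_t:=H(z_{U_t(a)}\mid\gamma),
\end{equation*}
where $z$ is the erased version of a sample from $\gamma$.
By invariance these numbers do not depend on the node.
Letting $K\to\infty$ gives
\begin{equation*}
\Sigma_t:=\frac lr\hat h_t-(l-1)h_t\ge0 .
\end{equation*}
This holds simultaneously for all $t$ and rational $\epsilon$, hence for all $\epsilon$.

\subsection{Telescoping}
For $a\in\partial o$, the set $U_t(a)\setminus U_t(o)$ is layer $t+1$ of the branch of $a\to o$.
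Let $I_t$ be the mutual information between $z$ on layer $t+1$ of the first branch and $z$ on layer $t+1$ of the second, given $\gamma$ and $z_{U_t(o)}$.
Subadditivity of conditional entropy gives
\begin{align*}
h_{t+1}-h_t&\le l(\hat h_t-h_t)-I_t,\\
\hat h_{t+1}-\hat h_t&\le r(h_{t+1}-\hat h_t).
\end{align*}
Together these yield $\Sigma_{t+1}\le\Sigma_t-I_t$.
Since $\hat h_0\le rh_0$, we obtain
\begin{equation}\label{eq:sumI}
\sum_{t\ge0}I_t\le\Sigma_0\le h_0\le C\epsilon\log(1/\epsilon).
\end{equation}

\subsection{A lower bound on $I_t$}
Below, $\kappa$ denotes positive constants depending only on $f,l,r$.
Define a reference law $Q$ as follows.
Draw $\gamma$, and run the experiment of Section~\ref{sec:de} independently in the $l$ branches at $o$, each with its own copy of $x_o$.
Let $Y_i^t$ be the posterior in branch $i$.
By independence of the branches, the sequences $(Y_i^t)_{t\ge0}$ are i.i.d.\ martingales under $Q$.
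Each $Y_i^t$ is proportional to a mixture of the vectors $f(\cdot,c_2,\dots,c_r)$, so its entries are at least $\kappa$.

Observe branch $i$ down to layer $t_i$.
By Bayes' rule, the true law of these observations given $\gamma$ has density
\begin{equation}\label{eq:density}
\frac{\sum_c\prod_iY_i^{t_i}(c)}{\sum_c\prod_iY_i^0(c)}\in[\kappa,1/\kappa]
\end{equation}
with respect to $Q$.

Condition on $\gamma$ and $z_{U_t(o)}$, and restrict to the event $z_o=*$, which is independent of the other observations and has probability at least $1/2$.
Put $y_i=Y_i^t$, $y_i'=Y_i^{t+1}$, $w=\prod_{i\ge3}y_i$ and $[y,y']=\sum_cw(c)y(c)y'(c)$.
Relative to their conditional law under $Q$, the two new layers have joint density $[y_1',y_2']/[y_1,y_2]$.
Their marginal densities are $[y_1',y_2]/[y_1,y_2]$ and $[y_1,y_2']/[y_1,y_2]$.
All of these are bounded, and relative entropy dominates squared Hellinger distance.
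Using~\eqref{eq:density} again, we get
\begin{equation*}
I_t\ge\kappa\,\E_Q\bigl([y_1',y_2'][y_1,y_2]-[y_1',y_2][y_1,y_2']\bigr)^2 .
\end{equation*}
The expression in parentheses equals
\begin{equation*}
\frac12\sum_{c,c'}w(c)w(c')\,\zeta_1(c,c')\,\zeta_2(c,c'),
\end{equation*}
where $\zeta_i(c,c')=y_i(c)y_i'(c')-y_i(c')y_i'(c)$.
Under $Q$, the vectors $\zeta_1,\zeta_2$ are i.i.d.\ and independent of $w$.

For i.i.d.\ vectors in a Euclidean space of dimension $q^2$,
\begin{equation*}
\E\langle\zeta_1,\zeta_2\rangle^2=\|\E\zeta_1\zeta_1^{\mathsf T}\|_{\mathrm F}^2\ge q^{-2}(\E|\zeta_1|^2)^2 .
\end{equation*}
Apply this given $w$, with the inner product weighted by $w(c)w(c')$.
Since $\sum_{c'}\zeta_1(c,c')=y_1(c)-y_1'(c)$, we conclude that
\begin{equation*}
I_t\ge\kappa\bigl(\E_Q|Y_1^{t+1}-Y_1^t|^2\bigr)^2 .
\end{equation*}
Martingale increments are orthogonal, so $s_t(\epsilon)\le\sum_{n<t}\sqrt{I_n/\kappa}$.
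The Cauchy--Schwarz inequality and~\eqref{eq:sumI} finish the proof.

\section{Proof of Lemma~\ref{lem:fast}}\label{apdx:fast}
Let $\tilde F_n$ be the $n$-fold composition of $\tilde F$, a multilinear function of $d^n$ messages.
Let $Z_n$ be the sum of its entries, and put $F_n=\tilde F_n/Z_n$.
If $d=1$, the Perron--Frobenius theorem shows that $F_n$ converges to a constant, so $\hat\Phi$ is a point mass.
Hence $d\ge2$.

\subsection{A class of test functions}
Put $\theta:=2\max f/\min f$ and $\Theta:=\theta^{l-1}$.
Let $L$ be the linear span of the support of $\hat\Phi$.
Let $\Delta$ be the set of probability vectors $y\in L$ with $\max y\le\theta\min y$.
Every value of $F$ has $\max y\le(\theta/2)\min y$.
Also $F$ maps tuples from the support of $\hat\Phi$ into that support.
By multilinearity, $F(\Delta^d)\subset\Delta$.

Let $\mathcal C$ consist of the functions on $\Delta$ of the form
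\begin{equation*}
g(y)=\frac{\langle\xi,y\rangle}{\langle w,y\rangle},\qquad \xi\in\mathbb R^{\X},\ w\in[1,\Theta]^{\X}.
\end{equation*}
This class is closed under multiplication by constants and addition of constants.
If we freeze all but one argument of $g\circ F$ at points of $\Delta$, the result is again in $\mathcal C$.
Indeed, its denominator vector is a product of $l-2$ points of $\Delta$ and a positive combination of sections of $f$, so its entries differ by a factor of at most $\Theta$.
By induction, the same holds for $g\circ F_n$.

Write $\Var g$ for the variance under $\hat\Phi$.
Let $\mathcal C_1\subset\mathcal C$ be the nonempty set of functions with mean zero and variance one.
We may take $\xi\in L$, and $\int\langle\xi,y\rangle^2\dd\hat\Phi$ is positive definite on $L$.
So the parameters $(\xi,w)$ of $\mathcal C_1$ form a compact set, and $|g|\le C_0$ for all $g\in\mathcal C_1$.

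\subsection{Total influence grows exponentially}
Let $\mathbf Y=(Y_j)_{j\le d^n}$ be i.i.d.\ with law $\hat\Phi$.
Let $g_j\in\mathcal C$ be $g\circ F_n$ as a function of argument $j$, with the others frozen at $\mathbf Y$.
Define
\begin{equation*}
\mathcal E_n(g):=\sum_{j\le d^n}\E\Var g_j .
\end{equation*}
Since $F_n(\mathbf Y)$ has law $\hat\Phi$, the Efron--Stein inequality gives $\mathcal E_n(g)\ge\Var g$.
Equality holds only if $g(F_n(\mathbf Y))$ is almost surely a sum of functions of the individual $Y_j$.

Suppose that equality holds for some $g\in\mathcal C_1$.
By symmetry each summand has variance $d^{-n}$, so its essential range has diameter at least $2d^{-n/2}$.
These diameters add for independent summands, which gives $d^{n/2}\le C_0$.
Choose $n_0$ with $d^{n_0/2}>C_0$.
By compactness there is $\chi>1$ such that $\mathcal E_{n_0}(g)\ge\chi\Var g$ for all $g\in\mathcal C$.

The DE equation gives $\mathcal E_{n+n_0}(g)=\sum_{j\le d^n}\E\,\mathcal E_{n_0}(g_j)\ge\chi\mathcal E_n(g)$.
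We can therefore fix $n$ such that
\begin{equation}\label{eq:big}
\mathcal E_n(g)\ge4\Theta^2+2\quad\text{for all }g\in\mathcal C_1 .
\end{equation}

\subsection{Weak observations are amplified}
A \textit{pair} is a random $(Y,Y')\in\Delta^2$ with $Y\sim\hat\Phi$ and $\E[Y'\mid Y]=Y$.
Put
\begin{equation*}
\tau:=\E|Y'-Y|^2,\qquad\sigma:=\inf_{g\in\mathcal C_1}\E(g(Y')-g(Y))^2 .
\end{equation*}
Take $d^t$ independent copies $(\mathbf Y,\mathbf Y')$.
The \textit{$t$-th iterate} of the pair is $(F_t(\mathbf Y),F_t(\mathbf Y'))$ under the law tilted by $Z_t(\mathbf Y')/Z_t(\mathbf Y)$.
By multilinearity it is a pair, and iterating $t$ times and then $t'$ times gives the $(t+t')$-th iterate.

We claim that there is $\tau_0>0$ such that, whenever $\tau\le\tau_0$, the $n$-th iterate has parameter $\sigma$ at least twice as large.

Fix $g\in\mathcal C_1$, and put $\bar g=g\circ F_n$ and $B=\langle w,\tilde F_n\rangle$.
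Since $1\le B/Z_n\le\Theta$, the mean square difference of $g$ for the $n$-th iterate is at least $J/\Theta$, where
\begin{equation*}
J:=\E\left[\frac{B(\mathbf Y')}{B(\mathbf Y)}\bigl(\bar g(\mathbf Y')-\bar g(\mathbf Y)\bigr)^2\right].
\end{equation*}
Let $\mathbf Y^{[j]}=(Y_1',\dots,Y_j',Y_{j+1},\dots)$.
Both $B$ and $B\bar g$ are multilinear.
So, given $\mathbf Y$, the sequence $\bar g(\mathbf Y^{[j]})$ is a martingale under the law tilted by $B(\mathbf Y')/B(\mathbf Y)$.
Hence
\begin{equation*}
J=\sum_{j\le d^n}\E\left[\frac{B(\mathbf Y^{[j]})}{B(\mathbf Y)}\bigl(g_j'(Y_j')-g_j'(Y_j)\bigr)^2\right],
\end{equation*}
where $g_j'\in\mathcal C$ is $\bar g$ with the arguments other than $j$ frozen at $\mathbf Y^{[j]}$.

Let $E_j$ be the event that $|Y_i'-Y_i|\le\delta_0$ for all $i<j$.
By uniform continuity, we can choose $\delta_0$, independently of $g$ and of the pair, so that on $E_j$
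\begin{equation*}
B(\mathbf Y^{[j-1]})\ge\tfrac12B(\mathbf Y),\qquad\Var g_j'\ge\Var g_j-d^{-n}.
\end{equation*}
By Markov's inequality, we can then choose $\tau_0$ so that $\tau\le\tau_0$ implies $\E[1_{E_j^c}\Var g_j]\le d^{-n}$.
We always have $B(\mathbf Y^{[j]})\ge B(\mathbf Y^{[j-1]})/\Theta$, by the bound on denominator vectors.
Finally, $(E_j,g_j')$ is independent of $(Y_j,Y_j')$.
Therefore
\begin{equation*}
J\ge\frac{\sigma}{2\Theta}\sum_j\E[1_{E_j}\Var g_j']\ge\frac\sigma{2\Theta}\bigl(\mathcal E_n(g)-2\bigr).
\end{equation*}
By~\eqref{eq:big}, $J/\Theta\ge2\sigma$, which proves the claim.

\subsection{Comparison with erasures}
Start from $Y'=Y+\delta S(\tilde Y-Y)$, where $\tilde Y$ is an independent copy of $Y$ and $S$ is an independent uniform sign.
For small $\delta$ this is a pair with $\tau\le2\delta^2$.
Moreover,
\begin{equation*}
g(Y')-g(Y)=\delta S\,\frac{\langle w,\tilde Y\rangle}{\langle w,Y'\rangle}\bigl(g(\tilde Y)-g(Y)\bigr),
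\end{equation*}
so $\sigma\ge2\delta^2/\Theta^2$.
Every pair has $\sigma\le4C_0^2$.
By the claim, the $t$-th iterate has $\tau>\tau_0$ for some $1\le t=O(\log(1/\delta))$.

Return to the experiment of Section~\ref{sec:de}.
Let $Y_j$, $j\le d^t$, be the messages entering layer $t$ from below, and let $v(j)$ be the node that receives $Y_j$.
They are i.i.d.\ with law $\hat\Phi$.
Given the environment, $x_o$ and the variables down to layer $t$ have joint law
\begin{equation*}
\frac1{Z_t(\mathbf Y)}\prod_af(x_{\partial a})\prod_jY_j(x_{v(j)}),
\end{equation*}
where $a$ ranges over the factor nodes of the branch above layer $t$.

For each $j$, independently observe $(S_j,\tilde Y_j)$, drawn with density $Y_j'(x_{v(j)})/Y_j(x_{v(j)})$ relative to the law of $(S,\tilde Y)$.
These observations have marginal density $Z_t(\mathbf Y')/Z_t(\mathbf Y)$, and the posterior of $x_o$ is $F_t(\mathbf Y')$.
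Thus the prior and the posterior of $x_o$ form the $t$-th iterate.

The joint density of the $l-1$ observations at one node $v$ is at least $1-\epsilon$, where $\epsilon=C_1\delta$ for a constant $C_1$.
They can therefore be generated from $z_v$ and the environment.
If $z_v=*$, use the reference law.
Otherwise, subtract $1-\epsilon$ from the density and divide by $\epsilon$.
So $F_t(\mathbf Y')$ is a conditional expectation of $Y^t$.
Jensen's inequality gives $s_t(\epsilon)\ge\tau>\tau_0$.

\section{Proof of Lemmas~\ref{lem:toswitch} and~\ref{lem:energy}}\label{apdx:energy}
\subsection{Preliminaries}
The function $A$ is continuous.
Indeed, an optimal coupling of $\nu$ and $\nu'$ defines a channel.
Applying it to each coordinate turns a law consistent with $\nu$ into one consistent with $\nu'$, at total variation distance at most $r\|\nu-\nu'\|_{\mathrm{TV}}$.

A consistent $\mu$ attains the maximum in~\eqref{eq:A} exactly when it has the form~\eqref{eq:prod} for some $m\ge0$; see~\cite[Lemma~4]{mori}.
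To check this, restrict the alphabet to the support of $\nu$.
The problem is strictly concave and has the positive feasible point $\nu^{\otimes r}$.
So the maximizer is positive and is characterized by the Lagrange condition, which is~\eqref{eq:prod}.

There are polynomially many types.
Hence, with high probability, $Z(\nu_x,\mu_x)\ge\mathrm e^{-\sqrt N}Z$, and $Z(\nu,\mu)\le\mathrm e^{\sqrt N}\E[Z(\nu,\mu)]$ for all types.
By~\eqref{eq:first}, with high probability
\begin{equation}\label{eq:upper}
\frac1N\log Z-o(1)\le-\FB(\nu_x,\mu_x)\le A(\nu_x).
\end{equation}
All terms here are bounded.

\subsection{Proof of Lemma~\ref{lem:toswitch}}
Under (iii), $\mu_x$ approaches the set of laws of the form~\eqref{eq:prod}.
Under (v), the same follows from~\eqref{eq:upper}, continuity and compactness.
Let $\bar\mu_x$ be the symmetrization of $\mu_x$, and put
\begin{multline*}
\Psi(\mu):=\sum_{\mathbf c,\mathbf c'\in\X^r}\frac{\mu(\mathbf c)\mu(\mathbf c')}{f(\mathbf c)f(\mathbf c')}\\
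\times f(c_1',c_2,\dots,c_r)\,f(c_1,c_2',\dots,c_r').
\end{multline*}
Averaging the change in the weight of $x$ over the two switched edges gives
\begin{equation*}
\E[Z(G')/Z(G)]=\E\Psi(\bar\mu_x)+O(1/N).
\end{equation*}
If $\mu$ has the form~\eqref{eq:prod}, exchanging the summation indices $c_1$ and $c_1'$ shows that $\Psi(\mu)=1$.
So $\varrho:=Z(G')/Z(G)$ has mean tending to one.
Also $\E\log\varrho=0$, since $G'$ and $G$ have the same law.
Thus $\E[\varrho-1-\log\varrho]\to0$, which gives (iv).

\subsection{Proof of Lemma~\ref{lem:energy}}
The modified logarithmic Sobolev inequality for random transpositions~\cite{gq}, \cite{goel} states the following.
There is an absolute constant $C$ such that every positive law $p$ on the permutations of $n$ objects satisfies
\begin{equation}\label{eq:mlsi}
D(p\,\|\,\mathrm{unif})\le\frac Cn\sum_{i<j}\E_{\varsigma\sim p}\log\frac{p(\varsigma)}{p(\varsigma\circ(i\,j))}.
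\end{equation}

Let $y=(x,(x_{\partial a})_a)$ record the values at all sockets, but not the matching.
Let $\mathbf t=(\nu_x,\mu_x)$ be its type.
The set $\mathcal G(y)$ of compatible graphs is a product, over $c\in\X$, of the bijections between two sets of size $n_c=lN\nu_x(c)$.
All $y$ of one type are equally likely, so
\begin{equation*}
\Pr(G\mid y)\,|\mathcal G(y)|=\frac{\bar Z(\mathbf t)}{Z(G)\Pr(\mathbf t)},
\end{equation*}
where $\bar Z(\nu,\mu):=\E[Z(\nu,\mu)]$.
Let $D_N$ be the expected relative entropy of $\Pr(\,\cdot\mid y)$ from the uniform law on $\mathcal G(y)$.
Since $H(\mathbf t)=O(\log N)$, equation~\eqref{eq:first} gives
\begin{equation}\label{eq:DN}
\frac{D_N}N=\E\left[-\FB(\nu_x,\mu_x)-\frac1N\log Z\right]+o(1).
\end{equation}

Relative entropy from a product law is at most the sum of the relative entropies of the coordinates, each conditioned on the others.
Apply~\eqref{eq:mlsi} to each coordinate $c$.
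A transposition is a switching, and the ratio in~\eqref{eq:mlsi} is $Z(G')/Z(G)$, whose logarithm is bounded.
Letters with $n_c\le\delta N$ contribute $O(\delta N)$.
For the other letters, bound $1/n_c$ by $1/(\delta N)$ and extend the sum of absolute values to all pairs of edges.
This gives
\begin{equation*}
\frac{D_N}N\le O(\delta)+O(\delta^{-1})\,\E\left|\log\frac{Z(G')}{Z(G)}\right|.
\end{equation*}
By (iv), $D_N=o(N)$.
By~\eqref{eq:upper} and~\eqref{eq:DN}, $\frac1N\log Z+\FB(\nu_x,\mu_x)\to0$ in probability.
Finally, $-\FB(\nu,\mu)=A(\nu)$ on $\mathcal S$, so (iii) and continuity give (v).

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{apdx:main}
Assume (i) or (iv).
Every subsequence has a further subsequence with a limit.
By Theorem~\ref{thm:hom}, the right side of~\eqref{eq:local} is then a product of homogeneous Bethe measures.
Taking $K=2$ gives (ii).
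Taking $K=1$, and reading factor nodes in socket order, gives (iii).
Lemmas~\ref{lem:toswitch} and~\ref{lem:energy} then give (iv) and (v).
By Lemma~\ref{lem:toswitch}, each of (iii) and (v) implies (iv).

Now assume (ii), and let $\E_G$ denote the expectation over samples given $G$.
Put $\xi(x)_{i,c}:=1\{x_i=c\}-\nu_x(c)$ and $M:=\E_G[\xi(x)\xi(x)^{\mathsf T}]$.
Then
\begin{equation}\label{eq:overlap}
\frac{\langle\xi(x),\xi(x')\rangle}N=\sum_c\bigl(\nu_{x,x'}(c,c)-\nu_x(c)\nu_{x'}(c)\bigr).
\end{equation}
Hence $\|M\|_{\mathrm F}^2=\E_G\langle\xi(x),\xi(x')\rangle^2=o(N^2)$ in probability.
For a vector $u$, put $\bar u_c=\sum_iu_{i,c}$, so that
\begin{equation}\label{eq:linear}
\sum_{i,c}u_{i,c}1\{x_i=c\}=\langle u,\xi(x)\rangle+\langle\bar u,\nu_x\rangle .
\end{equation}
The last term is constant when all $\bar u_c$ are equal, which defines a subspace of codimension $q-1$.
So $\lambda_q\le\|M\|_{\mathrm F}$, and (i) holds with $k=q$.
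Also, the $\E_G$-mean of~\eqref{eq:overlap} is $\frac12N^{-2}\sum_{i,j}|p_{G,i}-p_{G,j}|^2$.
This proves the theorem.

If~\eqref{eq:qa} holds, then~\eqref{eq:ann} and~\eqref{eq:upper} imply (v).
Suppose that $\mathcal S=\{(\nu^*,\mu^*)\}$ and that (i) holds.
Then (iii), (v) and~\eqref{eq:ann} give~\eqref{eq:qa}.
Moreover, the last term in~\eqref{eq:linear} has variance at most $N|u|^2\,\E_G|\nu_x-\nu^*|^2=o(N)|u|^2$.
So $\lambda_1=o(N)$ in probability, which is replica symmetry.
Replica symmetry is (i) with $k=1$, and the corollary follows.

\section{Proof of Theorem~\ref{thm:example}}\label{apdx:example}
Let $\mu$ be uniform on $\{(1,-1),(-1,1)\}$ and let $\nu$ be its marginal.
Then $-\FB(\nu,\mu)=\log2$, which gives the bound on the annealed free energy.

Regard $G$ as an $l$-regular multigraph.
By Friedman's theorem~\cite{friedman}, \cite{bordenave}, its least adjacency eigenvalue is at least $-2\sqrt{l-1}-o(1)$ with high probability.
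On this event there is $\kappa=\kappa(l)>0$ such that
\begin{equation*}
\sum_{ij\in E(G)}(x_i+x_j)^2\ge4\kappa\,|\supp x|\quad\text{for all }x\in\X^N.
\end{equation*}
The edges with $x_i+x_j\ne0$ are those of weight $\delta$, so there are at least $\kappa|\supp x|$ of them.
At most $l|\supp x|/2$ edges have weight $2$.
Thus $x$ has weight at most $b^{|\supp x|}$, where $b=2^{l/2}\delta^\kappa$.
Hence $Z\le(1+2b)^N$ with high probability.
Since $\frac1N\log Z$ is bounded, this gives the bound on the quenched free energy for small $\delta$.

For two independent samples $x,x'$, let $U$ be the component of a node $i$ in the subgraph induced by $\supp x\cup\supp x'$.
It is empty if $x_i=x_i'=0$.
Because $f(0,0)=1$, weights factor over such components.
Setting both samples to zero on $U$ shows that $\Pr(U=U_0\mid G)\le(8b)^{|U_0|}$ when $b\le1$.
At most $(\mathrm el)^s$ connected sets of size $s$ contain $i$, so $\E_G|U|\le1$ for small $\delta$.

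The entry of $\Cov_G$ at $(i,c),(j,c')$ is half the mean of
\begin{equation*}
\bigl(1\{x_i=c\}-1\{x_i'=c\}\bigr)\bigl(1\{x_j=c'\}-1\{x_j'=c'\}\bigr).
\end{equation*}
Exchanging $x$ and $x'$ on $U$ preserves their joint law, and it changes the sign of this product unless $j\in U$.
So the entry is at most $\Pr(j\in U\mid G)$ in absolute value.
All absolute row sums are therefore at most $3$, and $\lambda_1\le3$ with high probability.

\end{document}
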